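# Thresholding Bandits with Restless Arms: Memory Is Paid for Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance-aware algorithms for the fixed-budget thresholding bandit problem are analysed for independent rewards. We remove this assumption. Let each of $K$ arms be a restless hidden Markov chain with gap $\Delta_i$, variance $\sigma_i^2$, long-run variance $\omega_i^2$ and mixing time $m_i$, all unknown. We give a parameter-free algorithm whose error probability after $T$ pulls is at most $2K\exp(-cT/H^\star)$, where $c$ is an absolute constant and

$$H^\star=\sum_{i=1}^K\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big)+\max_{1\le i\le K}\Big(\frac{\omega_i^2}{\Delta_i^2}+\frac{m_i}{\Delta_i}\Big).$$

The sum is the complexity for independent rewards. Dependence adds only the cost of watching a single arm continuously. For positively correlated arms we prove a lower bound that matches up to constants in the exponent. The algorithm uses $O(\log K)$ batches, has an anytime version, and also has a guarantee for individual reward sequences. We show that APT does not attain this rate, and that no algorithm attains it if the arms are rested.

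## 1 Introduction

This paper concerns the thresholding bandit problem when rewards are dependent over time. There is a set $A$ of $K$ arms, and arm $i$ has a reward $X_{i,t}$ at every timestep $t$. The learner pulls one arm per timestep and sees only that arm's reward. The arms are *restless*, meaning that their rewards evolve whether or not they are pulled.

Let $r_i$ be the long-run mean reward of arm $i$. Given a threshold $\tau$ and a budget $T$, the learner must return an estimate $\hat S_\tau$ of $S_\tau=\{i\in A:r_i\ge\tau\}$. Its loss and expected loss are

$$\mathcal L(T)=I(\hat S_\tau\ne S_\tau),\qquad \mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau).$$

For independent rewards, [Mukherjee *et al.*, 2017] proposed AugUCB, which uses empirical variances to decide how many pulls each arm needs. Dependence appears to undermine this idea. A slowly changing arm can return a long run of nearly equal rewards on the wrong side of $\tau$. Its empirical variance is then small, and it looks like an easy arm. One could widen all confidence intervals according to the mixing times. But this multiplies the cost of every arm, and it requires the mixing times to be known.

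We show that both drawbacks can be avoided. The ordinary variance remains the right quantity for dividing the budget among the arms. Memory contributes one additive term, and the learner never has to estimate it.

## 2 Motivation

The applications that motivate AugUCB all involve restless arms.

1. *Channel Allocation:* Fading persists over many timesteps and continues while other channels are probed. Coherence times differ between channels, and one source of interference may affect several of them.
2. *Product Selection:* Demand drifts during a test phase, and part of the phase may be unrepresentative.
3. *Anomaly Detection:* Sensor readings are autocorrelated. A long excursion above the cutoff must be distinguished from a mean above the cutoff.

## 3 Contribution

We propose an algorithm called Boosted Halving and prove the following.

1. *Arbitrary rewards* (Theorem 7.1, Corollary 7.1.1). Split the horizon into $O(\log K)$ equal windows. Suppose that in most windows the averages lie on the correct sides of $\tau$, with variance-aware complexity at most $H$. Then the error is at most $2K\exp(-cT/H)$. No stochastic assumption is needed, and the hard arms may change from one window to the next.
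2. *Restless Markov arms* (Theorem 7.2, our main result). The error is at most $2K\exp(-cT/H^\star)$. States may be hidden, initial states are arbitrary, and arms may depend on each other.
3. *Optimality* (Theorem 7.3). Both terms of $H^\star$ are necessary, even when their values are known. The second is necessary even for a learner that sees every arm at every timestep.
4. *Two separations* (Section 8). The error exponent of APT can be smaller than ours by a factor of order $\sqrt K$. If the chains move only when pulled, every algorithm can lose a factor of order $K$.

To our knowledge these are the first fixed-budget guarantees for thresholding with temporally dependent rewards. For independent rewards they recover the order of the exponent in [Zhong *et al.*, 2017], using $O(\log K)$ batches in place of $T$ adaptive decisions and with no factor of $T$ in front of the exponential.

## 4 Related Works and Previous Results

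Earlier work on pure exploration falls into two settings.

1. *Fixed budget.* For independent rewards, the APT algorithm of [Locatelli *et al.*, 2016] has an error exponent of order $T/\sum_i\Delta_i^{-2}$. Its constant was improved in [Ouhamma *et al.*, 2021]. Variance estimates were used in [Gabillon *et al.*, 2011] with the complexity as an input, and were brought to thresholding without that input by [Mukherjee *et al.*, 2017]. The result closest to ours is [Zhong *et al.*, 2017], whose parameter-free algorithm has complexity $\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})$. All these analyses use independence over time.
2. *Fixed confidence.* Best arm identification with Markov rewards is studied in [Moulos, 2019] for rested arms, and in [Karthik *et al.*, 2022], [Karthik *et al.*, 2023] and [Zhou *et al.*, 2026] for restless arms. The first three treat finite chains from a known family as the confidence level tends to one. The last removes correlation by regenerative sampling.

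For adversarial rewards, [Abbasi-Yadkori *et al.*, 2018] show that uniform sampling is optimal in the worst case for best arm identification when gaps are defined over the whole horizon. Corollary 7.1.1 shows that, for thresholding, gaps over logarithmically many windows are enough to recover the stochastic rate.

Our algorithm combines several known ideas. Random pulls protect against non-stochastic rewards in [Abbasi-Yadkori *et al.*, 2018] and [Zhong *et al.*, 2021]. Splitting the arms at a median comes from [Even-Dar *et al.*, 2006] and [Karnin *et al.*, 2013]. Halving weights and taking a majority come from [Littlestone and Warmuth, 1994] and from boosting with learners that may abstain [Schapire and Singer, 1999].

Facts 5 and 6 below are concentration inequalities of a known type; see [Chung *et al.*, 2012] and [Paulin, 2015]. We prove the versions we need, using the martingale approximation of [Gordin, 1969].

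## 5 Notation Used and Assumptions

Throughout, $K\ge2$, $\tau\in(0,1)$ and $X_{i,t}\in[0,1]$. The rewards are adapted to a filtration $(\mathcal G_t)_{t\ge0}$, which records the history of the environment, including anything hidden. The learner's internal randomness is independent of $\mathcal G_\infty$. In particular, pulls do not affect rewards. We write $s_i=1$ if $i\in S_\tau$ and $s_i=-1$ otherwise. In Theorem 7.1 and its corollary, $S_\tau$ can be any fixed target set.

A *restless Markov instance* has the following further structure. For each arm, $X_{i,t}=f_i(\xi_{i,t})$, where $\xi_{i,t}$ is an adapted process on some measurable space. Given $\mathcal G_t$, the state $\xi_{i,t+1}$ has law $P_i(\xi_{i,t},\cdot)$. The kernel $P_i$ has stationary law $\pi_i$ and a finite mixing time

$$m_i=\min\Big\{m\ge1:\ \sup_{x,x'}\|P_i^m(x,\cdot)-P_i^m(x',\cdot)\|_{TV}\le\tfrac14\Big\}.$$

We set $r_i=\pi_if_i$, assume $\Delta_i=|r_i-\tau|>0$, and define

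$$\sigma_i^2=\operatorname{Var}_{\pi_i}(f_i),\qquad \omega_i^2=\lim_{t\to\infty}\frac1t\operatorname{Var}_{\pi_i}\Big(\sum_{k=1}^tX_{i,k}\Big).$$

The limit exists by the proof of Fact 6. Observation noise can be included in the state. The model covers independent chains, and also arms driven by one common hidden chain. Independent rewards have $m_i=1$ and $\omega_i=\sigma_i$.

For a bounded function $F$, we write $\operatorname{osc}F=\sup F-\inf F$.

## 6 Boosted Halving

> **Algorithm 1** Boosted Halving
>
> **Input:** Budget $T$, threshold $\tau$.
>
> **Initialization:** $L:=\lceil\log_2K\rceil$, $M:=17L$, $n:=\lfloor T/M\rfloor$. Every arm has weight $w_i:=1$.
>
> **for** round $b=1,\dots,M$ **do**
>
> 1. *Sample.* Set $p_i:=w_i/\sum_jw_j$. At each of the next $n$ timesteps, pull an arm drawn independently from $p$.
> 2. *Score.* Let $U_i$ and $V_i$ be the sums of $X_{i,t}-\tau$ and $(X_{i,t}-\tau)^2$ over the pulls of arm $i$ in this round. Set
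> $$Z_i:=\max_{0\le\lambda\le1/2}\big(\lambda|U_i|-\lambda^2V_i\big).$$
> 3. *Select.* List the arms by decreasing $Z_i$, breaking ties by index. Let $B_b$ be the shortest initial segment with $\sum_{i\in B_b}p_i\ge1/2$.
> 4. *Vote and halve.* Each $i\in B_b$ casts the vote $+1$ if $U_i\ge0$ and $-1$ otherwise, and $w_i:=w_i/2$.
>
> **end for**
>
> **Output:** $\hat S_\tau=\{i:\text{the votes cast by } i \text{ have nonnegative sum}\}$.

The score equals $U_i^2/(4V_i)$ when $0<|U_i|\le V_i$, so it measures the evidence about an arm relative to its observed variability. Unlike AugUCB, the algorithm never eliminates an arm. An arm that looks easy only loses half its weight, and it must vote in a constant fraction of the rounds.

The algorithm also has no confidence level. The weighted median of the scores plays that role, and we show that this median is large for every sampling distribution $p$.

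We assume $T\ge M$ below. For smaller $T$, the bound of Theorem 7.2 exceeds one.

## 7 Main Results

### 7.1 Problem Complexity

For a restless Markov instance, define

$$h_i=\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i},\qquad g_i=\frac{\omega_i^2}{\Delta_i^2}+\frac{m_i}{\Delta_i},$$

$$H_\sigma=\sum_ih_i,\qquad H_\omega=\max_ig_i,\qquad H^\star=H_\sigma+H_\omega.$$

For general rewards we use a version of $h_i$ for each round. Let $\bar\Delta_{i,b}$ and $\bar\sigma_{i,b}^2$ be the mean and variance of the $n$ numbers $s_i(X_{i,t}-\tau)$, $(b-1)n<t\le bn$. These include the rewards that the learner does not see. Put

$$\bar h_{i,b}=\frac{\bar\sigma_{i,b}^2}{\bar\Delta_{i,b}^2}+\frac1{\bar\Delta_{i,b}}\quad\text{if }\bar\Delta_{i,b}>0,\qquad \bar h_{i,b}=\infty\quad\text{otherwise}.$$

### 7.2 Theorem 1: General Rewards

**Theorem 7.1.** *Let $H>0$ and $\beta\ge0$. Call round $b$ regular if there are positive constants $h_{1,b},\dots,h_{K,b}$ with sum at most $H$ such that, for every arm $i$,*

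$$\mathbb P\big(\bar h_{i,b}>h_{i,b}\mid\mathcal G_{(b-1)n}\big)\le\beta\quad\text{almost surely}.$$

*If all but at most $L$ rounds are regular, then Boosted Halving satisfies*

$$\mathbb E[\mathcal L(T)]\le\Big[200\big(\beta+e^{-n/(72H)}\big)\Big]^{2L}.$$

*Proof.* We use the elementary inequalities

$$e^a\le1+a+0.6a^2\quad(|a|\le\tfrac12),\qquad e^{-a}\le1-0.6a\quad(0\le a\le1).\tag{1}$$

**One arm in one round.** For Facts 1 and 2, condition on $\mathcal G_\infty$ and on all earlier rounds. Fix an arm with $\bar h_{i,b}<\infty$ and drop the subscripts.

The numbers $y_t=s(X_t-\tau)\in[-1,1]$ are now fixed and have positive sum. The indicators $J_t$ of pulling this arm are independent Bernoulli$(p)$ variables, and $sU=\sum J_ty_t$ and $V=\sum J_ty_t^2$. For any function $\varphi$,

$$\mathbb E\exp\Big(\sum_tJ_t\varphi(y_t)\Big)\le\exp\Big(p\sum_t\big(e^{\varphi(y_t)}-1\big)\Big).\tag{2}$$

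*Fact 1: For every $x>0$, $\ \mathbb P(sU\le0,\ Z>5x/4)\le2e^{-x}$.*

Let $W=p\sum_ty_t^2$. Let $\eta$ minimize $x/\lambda+0.6\lambda W$ over $\lambda\in(0,1/2]$. Under our conditioning, $\eta$ is not random. By (1), (2) and $\sum_ty_t>0$,

$$\mathbb Ee^{-\eta sU}\le e^{0.6\eta^2W},\qquad\mathbb Ee^{-V}\le e^{-0.6W}.$$

By Markov's inequality, with probability at least $1-2e^{-x}$ we have both

$$-sU\le x/\eta+0.6\eta W\qquad\text{and}\qquad0.6W\le V+x.$$

By the choice of $\eta$, the first inequality then holds with any $\lambda\in(0,1/2]$ in place of $\eta$. So for all such $\lambda$,

$$-\lambda sU-\lambda^2V\le x+\lambda^2(0.6W-V)\le5x/4.$$

When $sU\le0$, this says that $Z\le5x/4$.

*Fact 2: $\ \mathbb Ee^{-Z}\le e^{-np/(8\bar h)}$.*

Take $\lambda=\bar\Delta/(4(\bar\sigma^2+\bar\Delta))\le1/4$. For $|u|\le1/4$ we have $|u^2-u|\le5|u|/4$, so (1) gives $e^{-u+u^2}\le1-u+2u^2$. Also $Z\ge\lambda sU-\lambda^2V$, and $\frac1n\sum_ty_t^2=\bar\sigma^2+\bar\Delta^2\le\bar\sigma^2+\bar\Delta$. Therefore (2) gives

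$$\mathbb Ee^{-Z}\le\exp\Big(-np\big[\lambda\bar\Delta-2\lambda^2(\bar\sigma^2+\bar\Delta)\big]\Big)=e^{-np/(8\bar h)}.$$

**Votes are rarely wrong.** Let $\mathcal F_b$ be generated by $\mathcal G_{bn}$ and the learner's randomness in rounds $1,\dots,b$. The distribution $p$ used in round $b$ is $\mathcal F_{b-1}$-measurable. Since the learner's randomness is independent of $\mathcal G_\infty$, the regularity condition also holds given $\mathcal F_{b-1}$. Put

$$x=\frac n{72H},\qquad z=\frac{5x}4,\qquad q=6(\beta+e^{-x}).$$

*Fact 3: In a regular round $b$, each arm $j$ casts the vote $-s_j$ with probability at most $q$, given $\mathcal F_{b-1}$.*

All probabilities in this step are conditional on $\mathcal F_{b-1}$. Call arm $i$ *starved* if $p_i<h_{i,b}/(4H)$. The starved arms have total $p$-mass at most $1/4$. If $i$ is not starved, then regularity and Fact 2 give

$$\mathbb P(Z_i\le z)\le\beta+e^{z-n/(32H)}=\beta+e^{-x}.$$

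Let $\rho$ be the total $p$-mass of the arms that are not starved and have $Z_i\le z$. Then $\mathbb E\rho\le\beta+e^{-x}$, so

$$\mathbb P(\rho>1/4)\le4(\beta+e^{-x}).\tag{3}$$

Suppose that $j$ casts a wrong vote. Then $j\in B_b$ and $s_jU_j\le0$. There are two cases.

- If $Z_j>z$, we are in an event of probability at most $\beta+2e^{-x}$, by regularity and Fact 1.
- If $Z_j\le z$, note that the arms listed before $j$ have mass less than $1/2$, because $B_b$ is shortest. The remaining arms have mass more than $1/2$ and scores at most $z$. Hence $\rho>1/4$.

Adding the first bound to (3) proves Fact 3.

**Every arm votes often.**

*Fact 4: Every arm casts at least $6L$ votes.*

In each round, arms holding at least half the total weight are halved. So the total weight is multiplied by at most $3/4$. Since $(3/4)^{17}\le2^{-7}$ and $K\le2^L$, the final total weight is at most $2^{-6L}$. An arm that voted $k$ times has final weight $2^{-k}$, so $k\ge6L$.

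**Conclusion.** If arm $j$ is misclassified, at least half its votes are wrong. By Fact 4 it casts at least $3L$ wrong votes, and at least $2L$ of them fall in regular rounds. By Fact 3 and successive conditioning, wrong votes occur in any given $2L$ regular rounds with probability at most $q^{2L}$. Therefore

$$\mathbb E[\mathcal L(T)]\le K\binom{17L}{2L}q^{2L}\le\Big(\sqrt2\cdot\frac{17e}2\,q\Big)^{2L}\le\big[200(\beta+e^{-x})\big]^{2L}.\qquad\square$$

### 7.3 Corollary: Individual Sequences

**Corollary 7.1.1.** *Fix any deterministic array of rewards. Suppose that $\sum_i\bar h_{i,b}\le H$ in at least $16L$ of the $17L$ rounds. Then*

$$\mathbb E[\mathcal L(T)]\le2K\exp\Big(-\frac T{10^4H}\Big).$$

*Proof.* Apply Theorem 7.1 with $\beta=0$ and $h_{i,b}=\bar h_{i,b}$. We have $H\ge1$, $n\ge T/(17L)-1$, $200e^{1/72}\le2^8$ and $2^L\le2K$. This gives

$$\mathbb E[\mathcal L(T)]\le(2K)^{16}e^{-T/(612H)}.$$

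A probability is at most its sixteenth root, and the claim follows. $\square$

By conditioning on the rewards, the corollary applies to every random reward process, including those with long memory. One adds the probability that its hypothesis fails, which does not depend on the learner's pulls.

### 7.4 Theorem 2: Restless Markov Arms

**Theorem 7.2.** *On every restless Markov instance, from any initial states, Boosted Halving satisfies*

$$\mathbb E[\mathcal L(T)]\le2K\exp\Big(-\frac{cT}{H_\sigma+H_\omega}\Big),\qquad c=3\cdot10^{-6}.$$

*A version that is not given $T$ satisfies the same bound at every time $T$, with $c/4$ in place of $c$.*

*Proof.* We show that every round is regular. Fix an arm and drop its subscript. The kernel $Q=P^m$ satisfies $\operatorname{osc}(QF)\le\frac14\operatorname{osc}F$ for every bounded measurable $F$.

*Fact 5: Let $u$ be measurable with values in $[0,1]$, and let $(\zeta_k)$ be a chain with kernel $Q$ and any initial law. Then*

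$$\mathbb E\,2^{\sum_{k=0}^{N-1}u(\zeta_k)}\le3\cdot2^{3N\pi u}.$$

Let $F_N(x)$ be the left side when $\zeta_0=x$. Then $F_0=1$ and $F_{N+1}=2^uQF_N$. We claim that $\sup F_N\le3\inf F_N$ for all $N$. If this holds for $N$, then

$$\operatorname{osc}(QF_N)\le\tfrac12\inf F_N\le\tfrac12\inf QF_N.$$

So $\sup QF_N\le\frac32\inf QF_N$, and multiplying by $2^u\in[1,2]$ gives the claim for $N+1$.

The same estimate gives $QF_N\le\frac32\pi(QF_N)=\frac32\pi F_N$. Since $2^u\le1+u$,

$$\pi F_{N+1}\le\big(1+\tfrac32\pi u\big)\pi F_N.$$

Hence $F_N\le3\pi F_N\le3e^{1.5N\pi u}\le3\cdot2^{3N\pi u}$.

*Fact 6: From any initial state $\xi_0$, the window $t=1,\dots,n$ satisfies $\ \mathbb P(\bar h>24h)\le7e^{-n/(96g)}$.*

Put $\alpha=n\Delta/(12m)$. If $\alpha<1$, then $n<12g$ and the bound exceeds one. So assume $\alpha\ge1$, which implies $n\ge m$. Note that $2^{-\alpha}\le e^{-n/(96g)}$.

*The variance of the window.* Split the timesteps into residue classes modulo $m$. Each class follows the kernel $Q$ and has at most $2n/m$ terms. Fact 5 with $u=(f-r)^2$, together with convexity of $a\mapsto2^a$, gives

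$$\mathbb E\,2^{\frac1m\sum_{t=1}^n(X_t-r)^2}\le3\cdot2^{6n\sigma^2/m}.$$

Since $\bar\sigma^2\le\frac1n\sum_t(X_t-r)^2$, Markov's inequality yields

$$\mathbb P(\bar\sigma^2>6\sigma^2+\Delta)\le3\cdot2^{-n\Delta/m}\le3\cdot2^{-\alpha}.\tag{4}$$

*The mean of the window.* Let $\phi=s(f-r)$ and $\psi=\sum_{k\ge1}P^k\phi$. We have $\pi P^k\phi=0$ and $\operatorname{osc}(P^k\phi)\le4^{-\lfloor k/m\rfloor}$. So the series converges uniformly, and $\operatorname{osc}\psi\le4m/3$. Since $P\phi+P\psi=\psi$, the process

$$R_t=\sum_{k=1}^t\phi(\xi_k)+\psi(\xi_t)-\psi(\xi_0)$$

is a martingale. Under $\pi$ its increments are stationary, so $\mathbb E_\pi R_t^2=t\,\mathbb E_\pi R_1^2$. It differs from $\sum_{k\le t}\phi(\xi_k)$ by a bounded amount. Hence the limit defining $\omega^2$ exists, and $\mathbb E_\pi R_t^2=t\omega^2$.

Let $N=\lfloor n/m\rfloor$ and $D_k=(R_{km}-R_{(k-1)m})/(3m)$ for $1\le k\le N$. These are martingale differences with $|D_k|\le1$. Accounting for $\psi$ and for the last incomplete block, we have

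$$n(\bar\Delta-\Delta)=\sum_{t=1}^n\phi(\xi_t)\ge3m\sum_kD_k-3m.$$

Since $n\Delta/2=6m\alpha$ and $\alpha\ge1$, the event $\bar\Delta\le\Delta/2$ implies $\sum_kD_k\le-\alpha$.

The sum of the conditional variances of the $D_k$ is $\Gamma=\sum_ku(\xi_{(k-1)m})$, where $u(x)=\mathbb E_xD_1^2\in[0,1]$ and $\pi u=\omega^2/(9m)$. Put $v=\alpha+n\omega^2/(3m^2)$. Fact 5 gives $\mathbb P(\Gamma>v)\le3\cdot2^{-\alpha}$.

Freedman's inequality [Freedman, 1975] states that martingale differences bounded by one satisfy

$$\mathbb P\Big(\sum_kD_k\le-\alpha,\ \Gamma\le v\Big)\le\exp\Big(-\frac{\alpha^2}{2(\alpha+v)}\Big).$$

Here

$$\frac{\alpha^2}{2(\alpha+v)}=\frac n{48m/\Delta+96\omega^2/\Delta^2}\ge\frac n{96g}.$$

Therefore

$$\mathbb P(\bar\Delta\le\Delta/2)\le3\cdot2^{-\alpha}+e^{-n/(96g)}.\tag{5}$$

Outside the events in (4) and (5), we have $\bar h\le4(6\sigma^2+\Delta)/\Delta^2+2/\Delta\le24h$. This proves Fact 6.

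**Conclusion.** By Fact 6 and the Markov property, every round is regular with

$$h_{i,b}=24h_i,\qquad H=24H_\sigma,\qquad\beta=7e^{-n/(96H_\omega)}.$$

Apply Theorem 7.1, and use $n\ge T/(17L)-1$, $H^\star\ge1$ and $1600e^{1/1728}\le2^{11}$. We obtain

$$\mathbb E[\mathcal L(T)]\le\big[1600\,e^{-n/(1728H^\star)}\big]^{2L}\le(2K)^{22}\exp\Big(-\frac T{14688H^\star}\Big).$$

Taking the twenty-second root gives the stated bound.

If $T$ is not given, run the algorithm afresh with budgets $M,2M,4M,\dots$ and report the output of the last completed run. At any time $T\ge M$, that run has length at least $T/4$. The bound applies to it because the initial states were arbitrary. $\square$

### 7.5 Theorem 3: Lower Bound

We prescribe the difficulty of every arm separately, so that neither term of $H^\star$ can stand in for the other. The condition $\omega_i^2\ge\sigma_i^2$ below says that the autocorrelations have nonnegative sum.

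**Theorem 7.3.** *Let $\tau=1/2$. For each $i$, prescribe an integer $m_i\ge1$ and numbers with*

$$0<\Delta_i\le\tfrac14,\qquad 0\le\sigma_i^2\le\tfrac14,\qquad\sigma_i^2\le\omega_i^2\le m_i\sigma_i^2.$$

*Define $h_i$, $g_i$ and $H^\star$ from these values. There is a family of $2K+1$ restless Markov instances, with independent stationary arms, that has the following properties.*

1. *In every instance, the gap, the mixing time and the complexities $h_i$ and $g_i$ of every arm are within absolute constant factors of the prescribed values.*
2. *For every $T$, every algorithm satisfies, on some instance of the family,*
$$\mathbb E[\mathcal L(T)]\ge\tfrac14\exp\big(-3-40T/H^\star\big).$$

*Proof.* Let $\nu(a,d)$ be the law on $\{-1,0,1\}$ with masses $(a-d)/2$, $1-a$ and $(a+d)/2$. It has mean $d$ and second moment $a$. For $0<4d\le a\le1$, bounding relative entropy by the $\chi^2$ divergence gives

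$$\mathrm{KL}\big(\nu(a,d),\nu(a,-3d)\big)\le4d^2\Big(\frac2{a-3d}+\frac2{a+3d}\Big)\le\frac{40d^2}a.\tag{6}$$

Both of these laws have variance between $7a/16$ and $a$.

**The instances.** Put $a_i=4\max(\Delta_i,\sigma_i^2)$ and $a_i'=4\max(\Delta_i,\omega_i^2/m_i)$. Then $4\Delta_i\le a_i'\le a_i\le1$, and

$$2h_i\le a_i/\Delta_i^2\le4h_i,\qquad2g_i\le m_ia_i'/\Delta_i^2\le4g_i.\tag{7}$$

In the base instance $\mathcal I_0$, let $X_{i,t}=\frac12+\frac14(Y_{i,t}+Y'_{i,t})$, where the $2K$ component processes are independent.

- The fast component $Y_{i,t}$ is i.i.d. with law $\nu(a_i,\Delta_i)$.
- The slow component $Y'_{i,t}$ starts from $\nu(a_i',\Delta_i)$. At each timestep it is redrawn from that law with probability $1/m_i$, and otherwise keeps its value.

Instance $\mathcal I_j$ changes the fast law of arm $j$ to $\nu(a_j,-3\Delta_j)$. Instance $\mathcal I_j'$ instead changes its slow law to $\nu(a_j',-3\Delta_j)$. Either change moves arm $j$ below the threshold.

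In all these instances, arm $i$ has gap $\Delta_i/2$ and mixing time in $[m_i/2,2m_i]$. Its variance is $(\operatorname{Var}Y_i+\operatorname{Var}Y_i')/16$, which has order $a_i$. Its long-run variance is $(\operatorname{Var}Y_i+(2m_i-1)\operatorname{Var}Y_i')/16$, which has order $a_i+m_ia_i'$. Together with (7) and $h_i\le g_i$, this proves the first property.

**Change of measure.** The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. So if two instances have different correct answers, the error on one of them is at least $\frac14e^{-\mathrm{KL}}$. Revealing extra information to the learner can only increase this divergence.

*The term $H_\sigma$.* Let $n_j$ be the total number of pulls of arm $j$. Some $j$ has $\mathbb E_0[n_j]/h_j\le T/H_\sigma$. Reveal all the slow components in advance. Each pull then reveals one fresh draw of a fast component. By the chain rule, (6) and (7), the divergence from $\mathcal I_0$ to $\mathcal I_j$ is at most

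$$20\,\mathbb E_0[n_j]/h_j\le20T/H_\sigma.$$

*The term $H_\omega$.* Choose $j$ with $g_j=H_\omega$. Reveal all components and all redraw times up to time $T$. The expected number of draws from the slow law of arm $j$ is at most $1+T/m_j$. So the divergence from $\mathcal I_0$ to $\mathcal I_j'$ is at most

$$\Big(1+\frac T{m_j}\Big)\frac{40\Delta_j^2}{a_j'}\le10\Delta_j+\frac{20T}{g_j}\le3+\frac{20T}{H_\omega}.$$

One of $H_\sigma$ and $H_\omega$ is at least $H^\star/2$, which proves the second property. $\square$

On these families, Theorems 7.2 and 7.3 show that the budget needed for error $\delta\le1/(100K)$ is $\Theta(H^\star\log(1/\delta))$, with absolute constants.

## 8 Comparison on Two Testbeds

In place of simulations, we analyse two testbeds. Both use $\tau=1/2$ and *sticky arms*. A sticky arm with mean $r\in\{1/4,3/4\}$ starts from Bernoulli$(r)$, and at each transition it is redrawn from that law with probability $1/K$. It has $\Delta=1/4$, $\sigma^2=3/16$, $\omega^2=(2K-1)\sigma^2$ and $m\le2K$. Hence $h=7$ and $g\le14K$.

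### 8.1 APT Does Not Attain the Rate

The first testbed has $K\ge7$ restless sticky arms with mean $3/4$. They share their redraw times, and the redrawn values are independent. Here $H^\star\le21K$, so Boosted Halving has error at most $2K\exp(-cT/(21K))$.

**Proposition 8.1.** *On this testbed, APT with precision $\epsilon=0$ satisfies*

$$\limsup_{T\to\infty}-\frac1T\log\mathbb E[\mathcal L(T)]\le3K^{-3/2}.$$

*Proof.* Let $C_i$ be the sum of $2X_{i,t}-1$ over the $n_i$ pulls of arm $i$ so far. Let $I_i=C_i^2/n_i$, with $I_i=0$ before the first pull. APT pulls each arm once, always pulls a minimizer of $I_i$, and outputs $\{i:C_i\ge0\}$. By the Cauchy–Schwarz inequality, one pull raises an index by at most one.

**The indices stay small.** Call the interval from one redraw to the next a *spell*. A spell is *blocked* if at its start some arm $j$ has $C_j(2X_{j,t}-1)\le0$. Given the redraw times and the earlier spells, a spell is unblocked with probability at most $(3/4)^K\le1/K$.

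Consider a blocked spell of length $\ell$, with blocking arm $j$. The index $I_j$ does not increase until $C_j$ reaches zero, and afterwards $I_j\le|C_j|\le\ell$. Any arm that is pulled has index at most $I_j$ just before the pull. So if the largest index is $I^*$ at the start of the spell, it stays at most $\max(I^*,\ell)+1$ throughout. In an unblocked spell, the largest index rises by at most the length of the spell.

By induction, every index up to time $T$ is at most the sum of three terms: the longest spell length, the number of spells, and the number of timesteps in unblocked spells. The expectation of this sum is at most $2T/K+o(T)$.

Put $d=\lfloor T\sqrt{5/K}\rfloor+1$. For large $T$, Markov's inequality shows that with probability at least $1/2$ all indices at time $T-d$ are at most $5T/K$. In that case $|C_i|\le d-1$ for every $i$.

**One long spell causes an error.** At time $T-d$, choose an arm $j$ with $C_j<0$ if there is one. Otherwise let $j$ be the arm that APT pulls next. With conditional probability at least $\frac1{4K}(1-1/K)^d$, arm $j$ has reward $0$ at all the remaining $d$ timesteps.

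On this event a negative $C_j$ stays negative. If instead $C_j\ge0$, each pull strictly lowers $I_j$ until it is zero. So APT keeps pulling $j$ until $C_j=-1$, which takes at most $d$ pulls. In both cases APT misclassifies $j$.

The error is therefore at least $\frac1{8K}(1-1/K)^d$. The limit superior is at most $\sqrt{5/K}/(K-1)\le3K^{-3/2}$. $\square$

### 8.2 Rested Arms Do Not Admit the Rate

The second testbed has $K+1$ instances. In $\mathcal J_0$, every reward equals $1$. In $\mathcal J_j$, arm $j$ is replaced by a sticky arm with mean $1/4$. Each instance has $H^\star\le19K$ and $\sum_ig_i\le16K$. If the arms are restless, Theorem 7.2 gives error at most $2K\exp(-cT/(19K))$ on all of them.

**Proposition 8.2.** *If each chain moves only when its arm is pulled, then every algorithm has error at least $\frac1{16}e^{-2T/K^2}$ on one of these instances.*

*Proof.* Under $\mathcal J_0$, some arm $j$ has $\mathbb E_0[n_j]\le T/K$. Under $\mathcal J_j$, the first pull of arm $j$ returns $1$ with probability $1/4$. After a $1$, the next pull returns $1$ with probability $1-3/(4K)$. The divergence from $\mathcal J_0$ to $\mathcal J_j$ is therefore at most

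$$\log4+\frac{2\,\mathbb E_0[n_j]}K\le\log4+\frac{2T}{K^2}.$$

The Bretagnolle–Huber inequality completes the proof. $\square$

So for rested arms with unknown mixing times, even the larger complexity $\sum_ig_i$ cannot be attained within a factor $o(K)$. Restless arms are easier because they all mix at the same time, whichever arm is being pulled.

## 9 Conclusion and Future Work

Variance-aware thresholding does not need independent rewards. For restless arms, temporal dependence adds one term to the complexity, and a simple batched algorithm attains the resulting rate without knowing any gap, variance or mixing time.

Our constants are large and have not been optimized. The lower bound does not cover negatively correlated arms, for which runs of consecutive pulls may be better than random pulls. It fixes $h_i$ and $g_i$ up to constants, but fixes both $\sigma_i^2$ and $\omega_i^2$ only when $\omega_i^2$ is at least of order $m_i\Delta_i$. Finally, we assumed that pulls do not affect rewards. Whether the additive law survives when probing disturbs an arm remains open.
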